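# Doubling measures, tangent measures and quasi-Bayesian estimators on general parameter domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Quasi-likelihood analysis gives the limit law and the moments of a Bayes type estimator when the prior has a positive continuous density around the true value. We ask what geometry of the parameter domain, and of the prior on it, is really needed. We treat random fields with several power rates that satisfy a polynomial type large deviation bound and are locally asymptotically normal with a polynomially small remainder. Suppose that the prior mass near the true value decays more slowly than any stretched exponential. Then the posterior mean attains the usual rate if and only if the prior is doubling at that point. It converges in law, and then with all moments, if and only if the prior has a unique tangent measure there. For an arbitrary prior and almost every true value under it, a limit law must be Gaussian if it exists, and the standardized $L^p$-error is at most $(1+o(1))\sqrt{2\log\log n}$. Some prior attains this bound. The results apply to regular ergodic diffusions sampled with step $n^{-\gamma}$, $1/2<\gamma<1$. For these we construct a planar $C^2$ domain on which no prior makes the posterior contract at the usual rate at every point of the closure for every $\gamma$ in a given interval, although for each single $\gamma$ some prior does.

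**Keywords** Quasi-likelihood analysis · Bayes type estimator · Doubling measure · Tangent measure · Diffusion process

## 1 Introduction

In the theory of Ibragimov and Has'minskii (1981), the behavior of an estimator is read off from the likelihood ratio random field. Kutoyants (2004) developed this approach for diffusions. Yoshida (2011) showed that a polynomial type large deviation inequality is enough to run it, and extended it to quasi-likelihoods whose parameters have different rates.

Let us recall the conclusion for the posterior mean $\tilde\theta_n$ in the locally asymptotically normal case. With the scaling matrix $a_n$, the limit score $\Delta$ and the limit information $\Gamma$, it reads

$$a_n^{-1}(\tilde\theta_n-\theta^*)\to^d\Gamma^{-1}\Delta,$$

and the moments converge under further integrability conditions (Yoshida 2011, Theorems 7 and 8). There the prior has a continuous density bounded above and below on a domain $G$, and $\theta^*$ is an interior point. To estimate the field, $G$ is required to admit Sobolev's embedding or to satisfy the measure density condition

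$$\mathrm{Leb}\{\theta\in G;\ |\theta-x|\le r\}\ge c\,r^m\qquad(x\in G,\ 0<r\le1).\tag{1}$$

Ogihara (2013) and Yoshida (2021) develop the theory further for such regular priors.

Suppose now that the field is as regular as one likes, but that $\theta^*$ lies on the boundary of $G$, or that the prior is carried by a thinner set. Which geometric property decides whether the estimator keeps its rate, and whether its moments converge? The aim of this article is to answer this question. The rate is governed by a doubling property along the boxes defined by $a_n$ (Theorem 1). Convergence is governed by the existence of a unique tangent measure, which the limit law in turn determines (Theorem 2). The necessity parts for the estimator use a weak lower bound [P] on the prior mass. It holds at all boundary points for the domains and priors just described, and it cannot be dropped. Condition (1) turns out to be neither necessary nor sufficient.

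Earlier work gives sufficient conditions. For maximum likelihood type estimators at a boundary point, the relevant object is a tangent set; see Chernoff (1954), Geyer (1994) and, for quasi-likelihoods, Yoshida and Yoshida (2022). Bochkina and Green (2014) found limit posteriors at the boundary of an orthant for priors with power behavior, and Watanabe (2009) treated analytic priors on semianalytic sets. That a bound on ratios of prior masses gives the exact contraction rate is known from Theorem 2.4 of Ghosal et al. (2000). Our main concern is the converse for the posterior mean, where cancellation could hide a diffuse posterior. In the Gaussian location model, Sacks (1963) and Brown (1971) related pointwise limits of Bayes rules to limits of priors. We show that the sampling distribution at one true value already suffices, by convexity and the uniqueness of monotone transport.

The characterizations have consequences for arbitrary priors. Doob (1949) proved consistency at almost every true value, and Wu and Verdú (2011) studied the averaged risk of singular priors under Gaussian noise. We prove that at almost every true value the only possible limit laws are Gaussian (Theorem 3). We also find the exact worst loss of rate, the factor $\sqrt{2\log\log n}$ (Theorem 4).

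Section 5 verifies our assumptions for the sampled diffusion of Yoshida (2011), with step $h=n^{-\gamma}$. Section 6 exhibits an effect of the two rates of that model. On a certain $C^2$ domain, a prior whose posterior contracts at the right rate everywhere exists for each $\gamma$, but it cannot be chosen independently of $\gamma$ (Theorem 6).

## 2 Doubling and the rate of the Bayes type estimator

Let $\Theta\subset\mathbb R^m$ be bounded and open, and let $\mathbb H_n:\Omega\times\Theta\to\mathbb R$ be continuous random fields. The set $\Theta$ is only an ambient space; the parameter domain of interest is the support of the prior. The symbols $P$, $E$ and $\|\cdot\|_p$ refer to the true value $\theta^*\in\Theta$.

Let $A=\mathrm{diag}(\alpha_1,\dots,\alpha_m)$ with $\alpha_j>0$, and let $\alpha_*=\min_j\alpha_j$. For real $t>0$, put $a_t=\mathrm{diag}(t^{-\alpha_1},\dots,t^{-\alpha_m})$, so that $a_sa_t=a_{st}$. Define

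$$\mathbb Z_n(u)=\exp\{\mathbb H_n(\theta^*+a_nu)-\mathbb H_n(\theta^*)\},\qquad u\in\mathbb U_n=a_n^{-1}(\Theta-\theta^*).$$

A sequence of random variables is called $L^{\infty-}$-bounded if it is bounded in every $L^p$, $p<\infty$. We assume

**[A]** There exist $\epsilon>0$, deterministic positive definite matrices $\Gamma$ and $\Sigma$, random vectors $\Delta_n$, and an $L^{\infty-}$-bounded sequence $W_n\ge1\vee|\Delta_n|$ such that

(i) for large $n$, $\ \log\mathbb Z_n(u)\le W_n-|u|$ for all $u\in\mathbb U_n$;

(ii) for large $n$, $\ \big|\log\mathbb Z_n(u)-\Delta_n\cdot u+\frac12\Gamma[u,u]\big|\le W_nn^{-2\epsilon}$ for all $u\in\mathbb U_n$ with $|u|\le n^\epsilon$;

(iii) $\Delta_n\to^d\Delta\sim N_m(0,\Sigma)$.

Part (i) is a form of the polynomial type large deviation inequality, from which it is derived in Sect. 5. We write $|u|_\Gamma=\Gamma[u,u]^{1/2}$. The letters $c$ and $C$ denote positive constants independent of $n$.

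Let $\pi$ be any Borel probability measure on $\Theta$. The (simultaneous) Bayes type estimator and its normalized error are

$$\tilde\theta_n=\frac{\int\theta\,e^{\mathbb H_n(\theta)}\pi(d\theta)}{\int e^{\mathbb H_n(\theta)}\pi(d\theta)},\qquad\tilde u_n=a_n^{-1}(\tilde\theta_n-\theta^*).$$

Let $\Pi_n$ be the posterior distribution of $u=a_n^{-1}(\theta-\theta^*)$. We say that the posterior *contracts at rate $a_n$* if for every $\eta>0$ there is $R$ with $\limsup_nP[\Pi_n(|u|>R)>\eta]\le\eta$. With $\mathbb B=[-1,1]^m$, set

$$v(t)=\pi(\theta^*+a_t\mathbb B),\qquad\pi_n=\frac{\pi(\theta^*+a_n\,\cdot\,)}{v(n)},\qquad J_n=\int e^{-|u|/2}\pi_n(du),$$

the last two when $v(n)>0$. The prior is **doubling at $\theta^*$** if $v>0$ and $\sup_{t\ge1}v(t)/v(2t)<\infty$. Since $v$ is monotone, it suffices to check this for large integers $t$. Iterating the doubling inequality gives, for some $D$,

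$$v(n)\ge c\,n^{-D},\qquad\pi_n(|u|\le R)\le CR^D\qquad(n\in\mathbb N,\ R\ge1).\tag{2}$$

For converse statements, we use

**[P]** $v>0$ and $\log v(n)=o(n^\epsilon)$, where $\epsilon$ is the number in [A].

*Remark 1* Suppose that $\pi$ has a density bounded below on a domain $G$ and that $\theta^*\in\overline G$. Then (1) implies [P]. So does an embedding $W^{1,p}(G)\hookrightarrow C(\overline G)$ with $p<\infty$. Indeed, testing it with $(1-|\cdot-\theta^*|/r)_+$ shows that the ball of radius $r\le1$ around $\theta^*$ meets $G$ in measure at least $cr^p$.

For a nonzero Radon measure $\mu$ with at most polynomial growth, define the smooth convex function

$$\Lambda_\mu(z)=\log\int\exp\Big(z\cdot u-\frac12\Gamma[u,u]\Big)\mu(du).$$

Let $\rho_\mu$ be the probability measure proportional to $e^{-\Gamma[u,u]/2}\mu(du)$. Its log-Laplace transform is $\Lambda_\mu-\Lambda_\mu(0)$. For $\mu=\pi_n$ we write $\Lambda_n$ and $\rho_n$.

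**Lemma 1** *Assume [A] and $v>0$. For large $n$,*

$$\int_{\mathbb B}\mathbb Z_n\,d\pi_n\ge e^{-CW_n},\qquad|\tilde u_n|\le\int|u|\,\Pi_n(du)\le CW_n+2\log J_n.$$

*Proof* The first inequality follows from [A](ii) and $\pi_n(\mathbb B)=1$. Together with [A](i), it gives $\int e^{|u|/2}d\Pi_n\le e^{CW_n}J_n$. Apply Jensen's inequality. □

**Lemma 2** *Under [A] and [P], $\ \tilde u_n-\nabla\Lambda_n(\Delta_n)\to^p0$.*

*Proof* It suffices to work on $\{W_n\le K\}$ for a fixed $K$. Put $\mathbb G_n(u)=\exp(\Delta_n\cdot u-\frac12\Gamma[u,u])$. The two vectors are the means of the probability measures proportional to $\mathbb Z_n\pi_n$ and $\mathbb G_n\pi_n$. Both normalizing constants are at least $e^{-CK}$.

Let $U=\{|u|\le n^\epsilon\}$. Conditioning a probability measure $\Pi$ on $U$ changes its mean by at most $2\int_{U^c}|u|\,d\Pi$. For large $n$, both $|u|\mathbb Z_n(u)$ and $|u|\mathbb G_n(u)$ are at most $e^{-n^\epsilon/2}$ outside $U$, and the total mass of $\pi_n$ is $1/v(n)=e^{o(n^\epsilon)}$. Hence conditioning changes each mean by $o(1)$. On $U$ we have $\mathbb Z_n/\mathbb G_n=1+O(n^{-2\epsilon})$ uniformly, so the conditioned means differ by $O(n^{-\epsilon})$. □

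The next lemma excludes cancellation in the posterior mean.

**Lemma 3** *Assume [A](iii) and $v>0$. If $\{\nabla\Lambda_n(\Delta_n)\}$ is tight, then $\{\rho_n\}$ is tight.*

*Proof* Let $L=4\sqrt m$, and consider the $2m$ open unit balls centered at $\pm Le_j$. The law of $\Delta$ charges each of them. By tightness and [A](iii), there is $K$ such that, for large $n$, each ball contains a point $y$ with $|\nabla\Lambda_n(y)|\le K$.

Let $|z|\le1$ and $g=\nabla\Lambda_n(z)$. Choose $j$ and a sign such that $\pm g_j\ge|g|/\sqrt m$, and take the point $y$ in the corresponding ball. Since the gradient of a convex function is monotone,

$$2|g|=\Big(\frac L{\sqrt m}-2\Big)|g|\le g\cdot(y-z)\le\nabla\Lambda_n(y)\cdot(y-z)\le K(L+2).$$

Thus $\int e^{z\cdot u}\rho_n(du)=e^{\Lambda_n(z)-\Lambda_n(0)}$ is bounded uniformly in $|z|\le1$ and large $n$. □

**Theorem 1** *Assume [A], and consider the following statements.*

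(a) *$\pi$ is doubling at $\theta^*$.*

(b) *The posterior contracts at rate $a_n$.*

(c) *$\limsup_n\|\tilde u_n\|_p<\infty$ for every $p\ge1$.*

(d) *$\{\tilde u_n\}$ is tight.*

*Then (a)⇔(b)⇒(c)⇒(d). Under [P], all four are equivalent.*

*Proof* Under (a), $J_n$ is bounded by (2), and Lemma 1 gives (b) and (c). Clearly (c) implies (d).

Assume (b). Choose an integer $s$ and a number $K$ such that, for all large $n$, the event $\{\Pi_n(a_{1/s}\mathbb B)\ge1/2,\ W_n\le K\}$ is not empty. On this event, $|\log\mathbb Z_n|\le C$ on $\mathbb U_n\cap a_{1/(2s)}\mathbb B$. Therefore

$$e^{-C}v\Big(\frac n{2s}\Big)\le\int\mathbb Z_n(u)\,\pi(\theta^*+a_n\,du)\le2e^Cv\Big(\frac ns\Big).\tag{3}$$

The middle term is positive, so $v>0$. Taking $n=2sk$, we obtain $v(k)\le2e^{2C}v(2k)$ for large $k$, which is (a).

Assume (d) and [P]. By Lemmas 2 and 3, there is an integer $s$ with $\rho_n(a_{1/s}\mathbb B)\ge1/2$ for all $n$. Then (3) holds with $e^{-\Gamma[u,u]/2}$ in place of $\mathbb Z_n(u)$, and (a) follows as before. □

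*Remark 2* The implication (d)⇒(a) fails without [P]. Take $\Theta=(-1,1)$, $\theta^*=0$, $a_n=n^{-1/2}$, $\epsilon<1/6$ and

$$\log\mathbb Z_n(u)=\Delta u\,\chi(n^{-\epsilon}u)-u^2/2,$$

where $\chi$ is continuous and $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. The prior with density proportional to $e^{-1/|\theta|}$ is not doubling at $0$. The posterior is symmetric outside $\{|u|\le2n^\epsilon\}$. Comparison with the region $|u|\asymp n^{1/6}$ shows that this set has posterior mass $O_p(\exp(-cn^{1/2-\epsilon}))$. Hence $\tilde u_n\to^p0$.

*Remark 3* The M-estimator needs no geometry for its rate. If $\hat\theta_n$ maximizes $\mathbb H_n$ over any compact subset of $\Theta$ containing $\theta^*$, then $|a_n^{-1}(\hat\theta_n-\theta^*)|\le W_n$ by [A](i).

## 3 Tangent measures and convergence of the estimator

We say that $\pi$ has the **unique tangent measure** $\mu$ at $\theta^*$ if $\mu$ is a nonzero Radon measure and $c_n\pi(\theta^*+a_n\,\cdot\,)\to\mu$ vaguely for some numbers $c_n>0$. Proportional measures are identified. The terminology is that of Preiss (1987).

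**Lemma 4** *Suppose that $\pi$ has the unique tangent measure $\mu$ at $\theta^*$. Then there is $\lambda\ge0$ such that*

$$\mu(a_s\,\cdot\,)=s^{-\lambda}\mu\qquad(s>0).\tag{4}$$

*Moreover, $\pi_n\to\mu/\mu(\mathbb B)$ vaguely, $\pi$ is doubling at $\theta^*$, and $\log v(n)/\log n\to-\lambda$.*

*Proof* Let $n'=\lfloor sn\rfloor$. The measure $\pi(\theta^*+a_{n'}\,\cdot\,)$ converges to $\mu$ after multiplication by $c_{n'}$, and to $\mu(a_s\,\cdot\,)$ after multiplication by $c_n$. These limits are therefore proportional. The factor is continuous and multiplicative in $s$, which gives (4) for some real $\lambda$.

Since $a_s\mathbb B\uparrow\mathbb R^m$ as $s\downarrow0$, we have $\mu(\mathbb B)>0$ and $\lambda\ge0$. Letting $s\downarrow1$ in $\mu(a_s\mathbb B)=s^{-\lambda}\mu(\mathbb B)$ shows that $\mu(\partial\mathbb B)=0$. Hence $c_nv(n)\to\mu(\mathbb B)$ and $v(2n)/v(n)\to2^{-\lambda}$. The assertions follow, by the monotonicity of $v$. □

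**Theorem 2** *Assume [A].*

(a) *If $\pi$ has the unique tangent measure $\mu$ at $\theta^*$, then*
$$E[f(\tilde u_n)]\to E[f(\nabla\Lambda_\mu(\Delta))]$$
*for all continuous $f$ of at most polynomial growth.*

(b) *Conversely, if [P] holds and $\tilde u_n$ converges in distribution, then $\pi$ has a unique tangent measure at $\theta^*$. Given $\Gamma$ and $\Sigma$, it is determined by the limit distribution.*

*In particular, under [P], $\tilde u_n\to^d\Gamma^{-1}\Delta$ if and only if Lebesgue measure is the unique tangent measure of $\pi$ at $\theta^*$.*

*Proof* Suppose that $\pi$ is doubling at $\theta^*$ and that $\pi_n\to\mu$ vaguely along a subsequence. Then $\mu(\mathbb B)\ge1$. By (2), along this subsequence, $\rho_n\to\rho_\mu$ weakly and $\nabla\Lambda_n\to\nabla\Lambda_\mu$ locally uniformly. Condition [P] also holds by (2). Lemma 2 therefore gives

$$\tilde u_n\to^d\nabla\Lambda_\mu(\Delta)\tag{5}$$

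along the subsequence. With Lemma 4 and Theorem 1(c), this proves (a).

In case (b), $\pi$ is doubling at $\theta^*$ by Theorem 1, so $\{\pi_n\}$ is vaguely relatively compact. If $\mu$ and $\mu'$ are limit points, then $\nabla\Lambda_\mu(\Delta)$ and $\nabla\Lambda_{\mu'}(\Delta)$ have the same law by (5). We use the uniqueness theorem of McCann (1995): if the gradients of two convex functions map an absolutely continuous probability measure to the same measure, then they coincide almost everywhere with respect to the former.

By continuity, $\nabla\Lambda_\mu=\nabla\Lambda_{\mu'}$ everywhere. Thus $\rho_\mu$ and $\rho_{\mu'}$ have the same Laplace transform and are equal to one measure $\rho$, determined by the limit law. Consequently, $\rho_n\to\rho$ along the whole sequence. The measures $e^{\Gamma[u,u]/2}\rho_n(du)$ are multiples of $\pi_n$ and converge vaguely to $e^{\Gamma[u,u]/2}\rho(du)$, which proves (b). Finally, $\nabla\Lambda_\mu(z)=\Gamma^{-1}z$ for Lebesgue measure. □

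For regular priors, the limit mean square error counts the parameters. In general, it measures the local dimension of the prior. The following identity is a multi-rate analogue of the formula for the Bayes generalization error in Watanabe (2009).

**Proposition 1** *In Theorem 2(a), suppose that $\Sigma=\Gamma$. Then*

$$\lim_{n\to\infty}E\big[\Gamma[\tilde u_n,A\tilde u_n]\big]=\lambda=\lim_{n\to\infty}\frac{-\log v(n)}{\log n}.$$

*Proof* Let $g(u)=\exp(z\cdot u-\frac12\Gamma[u,u])$. The probability measure proportional to $g\mu$ has mean $M(z)=\nabla\Lambda_\mu(z)$ and covariance $V(z)=\nabla^2\Lambda_\mu(z)$. Its integral of $e^{|u|}$ is at most $e^{C(1+|z|^2)}$, so $M$ and $V$ have polynomial growth. By (4), $\int g(a_s^{-1}u)\mu(du)=s^{-\lambda}\int g\,d\mu$. Differentiation at $s=1$ yields

$$\Gamma[M(z),AM(z)]+\mathrm{Tr}(\Gamma AV(z))-z\cdot AM(z)=\lambda.$$

Put $z=\Delta$ and take expectations. The last two terms on the left cancel by Gaussian integration by parts. Now use Theorem 2(a) and Lemma 4. □

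*Remark 4* Let $m=2$, $a_n=n^{-1/2}I$, $\Sigma=\Gamma$ and $\theta^*=0$, and let $\pi$ be uniform on $G$.

If $G$ is locally the cusp $\{\theta_1>0,\ |\theta_2|<\theta_1^\beta\}$ with $\beta>1$, then (1) fails. Nevertheless, there is the unique tangent measure $(u_1)_+^\beta du_1\otimes\delta_0$. All moments converge, and $E|\tilde u_n|_\Gamma^2\to1+\beta$.

If $G$ is locally the Lipschitz domain $\{\theta_2>|\theta_1|\sin\log|\theta_1|\}$, then $\pi$ is doubling at $0$, but the rescaled domains oscillate periodically in $\log n$. All moments are bounded, and there is no limit distribution.

## 4 Behavior at almost every true value

In this section, $\pi$ is arbitrary and [A] is assumed at every $\theta^*\in\Theta$. No uniformity in $\theta^*$ is required. Where necessary, we display the base point as in $v_\theta$, $\pi_{n,\theta}$ and $J_n(\theta)$.

**Lemma 5** *For $\pi$-almost every $\theta$,*

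$$\log v_\theta(n)=O(\log n)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log J_n(\theta)}{\log\log n}\le1.$$

*Proof* Partition $\mathbb R^m$ into the cells $Q_z^n=a_n(z+[0,1)^m)$, $z\in\mathbb Z^m$. For $\theta\in Q_z^n$ we have $v_\theta(n)\ge\pi(Q_z^n)$. Hence $\int v_\theta(n)^{-1}\pi(d\theta)$ is at most the number of cells meeting $\Theta$, which is $O(n^{\mathrm{Tr}A})$. Markov's inequality and the Borel–Cantelli lemma give the first assertion.

For $2^k\le n\le N=2^{k+1}$, the quantity $J_n(\theta)$ is bounded by

$$J_k^*(\theta)=v_\theta(N)^{-1}\int\exp\big(-|a_{2^k}^{-1}(\theta'-\theta)|/2\big)\pi(d\theta').$$

Using the cells $Q_z^N$ for both variables, we get

$$\int J_k^*\,d\pi\le C\sum_{z,z'}e^{-c|z-z'|}\pi(Q_{z'}^N)\le C.$$

By the Borel–Cantelli lemma, almost everywhere $J_k^*\le k(\log k)^2$ for large $k$. □

### 4.1 Rigidity of the limit distribution

**Theorem 3** *For $\pi$-almost every $\theta^*$, the following holds. If $\tilde u_n$ converges in distribution, then its limit law is that of the $\Gamma$-orthogonal projection of $\Gamma^{-1}\Delta$ onto a linear subspace $V$, possibly $\{0\}$, with $AV\subset V$. In particular, the limit is centered Gaussian.*

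The geometric part of the proof is the base point shifting argument of Preiss (1987), used for groups with dilations by Mattila (2005). We give the localized version that we need.

*Proof* By Lemma 5, [P] holds almost everywhere. Let $F_0$ be the Borel set of points $\theta$ at which $\pi_{n,\theta}$ is defined and converges vaguely, and let $\mu_\theta$ be the limit. By Theorem 2 and Lemma 4, it suffices to show that, for almost every $\theta\in F_0$, $\mu_\theta$ is Lebesgue measure on an $A$-invariant subspace.

By Lemma 4 and the theorems of Egorov and Lusin, $F_0$ is, up to a null set, a countable union of compact sets $F$ on which the convergence is uniform, $\theta\mapsto\mu_\theta$ is continuous, and the doubling constants are bounded. Fix such an $F$. We claim that

$$\pi\big((\theta+a_n\mathbb B)\setminus F\big)=o(v_\theta(n))\quad\text{for almost every }\theta\in F.\tag{6}$$

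The boxes $\theta+a_t\mathbb B$ are the closed balls of the metric

$$\varrho(x,y)=\max_j|x_j-y_j|^{\alpha_*/\alpha_j}.\tag{7}$$

Let $N_\eta\subset F$ be the set where the upper limit of the ratio in (6) exceeds $\eta$. Apply the $5r$-covering lemma to the balls of radius less than $\delta$, centered in $N_\eta$, for which the ratio exceeds $\eta$. Uniform doubling on $F$ gives

$$\pi(N_\eta)\le C\eta^{-1}\pi\{0<\varrho(\cdot,F)\le\delta\}.$$

Letting $\delta\downarrow0$ proves (6).

Take $\theta\in F$ satisfying (6). By doubling, (6) remains true with any compact set in place of $\mathbb B$. Hence, for each $w\in V:=\mathrm{supp}\,\mu_\theta$, there are $\theta_n\in F$ with $w_n=a_n^{-1}(\theta_n-\theta)\to w$. The measure $\pi_{n,\theta_n}$ is a multiple of $\pi_{n,\theta}(w_n+\cdot\,)$. The former tends to $\mu_\theta$ by the choice of $F$, and the latter tends to $\mu_\theta(w+\cdot\,)$. Therefore

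$$\mu_\theta(w+\cdot\,)=c(w)\mu_\theta\qquad(w\in V)$$

with $c(w)>0$. It follows that $V-w=V$ for $w\in V$, so $V$ is a closed subgroup of $\mathbb R^m$. By (4), $a_sV=V$ for all $s$. As $a_sw\to0$ when $s\to\infty$, the group $V$ is connected. It is thus a linear subspace, and $AV\subset V$.

Finally, $\mu_\theta(kw+\mathbb B)=c(w)^k\mu_\theta(\mathbb B)$ for $k\in\mathbb Z$, and the polynomial growth in (2) forces $c(w)=1$. So $\mu_\theta$ is a Haar measure on $V$. □

### 4.2 An iterated logarithm law for the risk

Let $\ell_n=\sqrt{2\log\log n}$. Measures that are doubling almost nowhere are known in geometric measure theory; see Orponen and Sahlsten (2012). The next theorem gives the largest statistical cost of this phenomenon.

**Theorem 4** *For every prior $\pi$, for $\pi$-almost every $\theta^*$ and every $p\ge1$,*

$$\limsup_{n\to\infty}\ \ell_n^{-1}\big\|\,|\tilde u_n|_\Gamma\big\|_p\le1.\tag{8}$$

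*There is a prior, depending only on $\Theta$, for which equality holds at almost every $\theta^*$ for every $p\ge1$.*

*Proof* (a) *Upper bound.* Take $\theta^*$ as in Lemma 5, so that $\log J_n\le(1+o(1))\ell_n^2/2$. Fix $\eta>0$, and let $\Omega_n=\{W_n\le\ell_n^{1/2}\}$. For large $n$, on $\Omega_n$,

$$|u|_\Gamma\,\mathbb Z_n(u)\,e^{|u|/2}\le e^{-(1+\eta)\ell_n^2/2}\qquad\text{whenever }|u|_\Gamma\ge(1+\eta)\ell_n.$$

Indeed, for $|u|\le n^\epsilon$, the left-hand side is at most $\exp(-\frac12|u|_\Gamma^2+C\ell_n^{1/2}|u|_\Gamma)$ by [A](ii). For $|u|>n^\epsilon$, use [A](i). By the first inequality of Lemma 1,

$$\int_{|u|_\Gamma\ge(1+\eta)\ell_n}|u|_\Gamma\,\Pi_n(du)\le e^{C\ell_n^{1/2}}J_n\,e^{-(1+\eta)\ell_n^2/2}\to0$$

on $\Omega_n$. Thus $|\tilde u_n|_\Gamma\le(1+\eta)\ell_n+1$ on $\Omega_n$ for large $n$.

Lemma 1 also gives $\|\tilde u_n\|_{2p}=O(\ell_n^2)$, while $P[\Omega_n^c]=O(\ell_n^{-L})$ for every $L$. Hence $\|\tilde u_n1_{\Omega_n^c}\|_p\to0$, and (8) follows.

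(b) *Sharpness.* Let $\pi$ be the law of

$$\theta^\circ+e_1\sum_{k\ge k_0}\frac{\xi_k}{k!},$$

where the digits $\xi_k\in\{0,1\}$ are independent and $\xi_k=1$ with probability $1/k$. Here $\theta^\circ\in\Theta$, and $k_0\ge3$ is so large that the support lies in $\Theta$. Almost every $\theta^*$ has infinitely many digits $\xi_k^*=1$. Fix such a point and $\eta\in(0,1)$, and let $k\to\infty$ through these places. Choose $n=n_k$ such that $R_k=n^{\alpha_1}/k!$ satisfies

$$R_k|e_1|_\Gamma\sim(1-\eta)\sqrt{2\log k}.$$

Since $\log n\asymp k\log k$, the right-hand side is equivalent to $(1-\eta)\ell_n$.

In the coordinate $u$, let $\mathcal C_j$ $(k_0\le j\le k)$ consist of the points whose digits first differ from those of $\theta^*$ at place $j$. Let $\mathcal C_\infty$ consist of the points whose digits agree up to place $k$. Since $\sum_{i>j}1/i!\le1/(j\cdot j!)$, for large $k$ we have

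$$\mathcal C_\infty\subset\{|u|\le R_k/k\},\quad\pi_n(\mathcal C_\infty)=1,$$
$$\mathcal C_k\subset\{|u+R_ke_1|\le R_k/k\},\quad\pi_n(\mathcal C_k)=k-1.$$

For $j<k$, the numbers $q_j=k!/j!$ are distinct integers not less than $k$, and $R_kq_j/2\le|u|\le2R_kq_j$ on $\mathcal C_j$. Each value of the $i$th digit has probability at least $1/i$, so $\pi_n(\mathcal C_j)\le\prod_{i=j}^ki\le q_j^2$.

On $\{W_n\le K\}$, Condition [A] now gives

$$\sum_{j<k}\int_{\mathcal C_j}(1+|u|)\mathbb Z_n\,d\pi_n\le e^K\sum_{q\ge k}q^2(1+2R_kq)e^{-R_kq/2}\to0,$$

$$\int_{\mathcal C_\infty}\mathbb Z_n\,d\pi_n=O(1),\qquad\int_{\mathcal C_k}\mathbb Z_n\,d\pi_n\ge k^{1-(1-\eta)^2-o(1)}.$$

Therefore $\tilde u_n+R_ke_1\to^p0$ along $n=n_k$. The upper limit in (8) is at least $1-\eta$, and $\eta$ was arbitrary. □

*Remark 5* The iterated logarithm in (8) comes from the prior and not from the fluctuation of the score. It appears in the moments, and its constant does not involve $\Sigma$.

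## 5 The Bayes type estimator for a sampled diffusion

Consider a stationary solution of

$$dX_t=\mathsf a(X_t,\theta_2)dt+\mathsf b(X_t,\theta_1)dw_t$$

in $\mathbb R^d$, with invariant law $\nu$. Let $\Theta=\Theta_1\times\Theta_2$, where $\Theta_i\subset\mathbb R^{m_i}$ is bounded, open and convex. We observe $X_{t_i}$, $t_i=ih$, $0\le i\le n$, where

$$h=n^{-\gamma},\qquad 1/2<\gamma<1.$$

Put $T=nh$, $\mathsf S=\mathsf b\mathsf b'$, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and

$$\mathbb H_n(\theta)=-\frac12\sum_{i=1}^n\Big\{h^{-1}\mathsf S(X_{t_{i-1}},\theta_1)^{-1}\big[(\Delta_iX-h\,\mathsf a(X_{t_{i-1}},\theta_2))^{\otimes2}\big]+\log\det\mathsf S(X_{t_{i-1}},\theta_1)\Big\}.$$

The scaling is $a_n=\mathrm{diag}(n^{-1/2}I_{m_1},T^{-1/2}I_{m_2})$. We adopt the conditions of Yoshida (2011, Sect. 6).

**[D1]** The coefficients are Lipschitz in $x$, uniformly in $\theta$. The derivatives $\partial_{\theta_2}^i\mathsf a$ and $\partial_x^j\partial_{\theta_1}^i\mathsf b$ $(i\le4,\ j\le2)$ are continuous and of polynomial growth in $x$, uniformly in $\theta$. The matrix $\mathsf S$ is uniformly elliptic, and $X_0$ has all moments.

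**[D2]** $X$ is exponentially $\alpha$-mixing.

**[D3]** With $\mathsf R=\mathsf S(\cdot,\theta_1)^{-1}\mathsf S(\cdot,\theta_1^*)$, $\ \int\{\mathrm{Tr}(\mathsf R-I)-\log\det\mathsf R\}d\nu\ge c|\theta_1-\theta_1^*|^2$ on $\Theta_1$.

**[D4]** $\int\mathsf S(\cdot,\theta_1^*)^{-1}[(\mathsf a(\cdot,\theta_2)-\mathsf a(\cdot,\theta_2^*))^{\otimes2}]d\nu\ge c|\theta_2-\theta_2^*|^2$ on $\Theta_2$.

Let $(\hat\theta_1,\hat\theta_2)$ maximize $\mathbb H_n$ over $\overline\Theta$, and put $\hat u_1=\sqrt n(\hat\theta_1-\theta_1^*)$. With $\theta_2^\dagger=\theta_2^*+T^{-1/2}u_2$, define

$$\begin{aligned}K_1(u_1;\theta_2)&=\mathbb H_n(\theta_1^*+n^{-1/2}u_1,\theta_2)-\mathbb H_n(\theta_1^*,\theta_2),&\Delta_n^1(\theta_2)&=n^{-1/2}\partial_{\theta_1}\mathbb H_n(\theta_1^*,\theta_2),\\K_2(u_2)&=\mathbb H_n(\hat\theta_1,\theta_2^\dagger)-\mathbb H_n(\hat\theta_1,\theta_2^*),&\Delta_n^2&=T^{-1/2}\partial_{\theta_2}\mathbb H_n(\hat\theta_1,\theta_2^*).\end{aligned}$$

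We quote four facts from Yoshida (2011), with the numbering used there. They hold with $\epsilon_1=(1-\gamma)/2$ and the positive definite information matrix $\Gamma=\mathrm{diag}(\Gamma_1,\Gamma_2)$.

(F1) The following sequences are $L^{\infty-}$-bounded (Lemmas 3 and 6–9, and (25)):

$$\sup_{\theta_2}|\Delta_n^1(\theta_2)|,\quad n^{\epsilon_1}\sup_{\theta_2}|n^{-1}\partial_{\theta_1}^2\mathbb H_n(\theta_1^*,\theta_2)+\Gamma_1|,\quad n^{-1}\sup_\theta|\partial_{\theta_1}^3\mathbb H_n(\theta)|,\quad|\hat u_1|,$$
$$|\Delta_n^2|,\quad T^{\epsilon_1}|T^{-1}\partial_{\theta_2}^2\mathbb H_n(\hat\theta_1,\theta_2^*)+\Gamma_2|,\quad T^{-1}\sup_{\theta_2}|\partial_{\theta_2}^3\mathbb H_n(\hat\theta_1,\theta_2)|.$$

(F2) $\sup_{\theta_2}\|\partial_{\theta_2}\Delta_n^1(\theta_2)\|_p\le C_p(\sqrt h+\sqrt n\,h)$ for every $p$ (proof of Lemma 3).

(F3) For every $L$, all $n$ and all $r>0$, each of the events $\{\sup_{|u_1|\ge r,\,\theta_2}K_1\ge-r\}$ and $\{\sup_{|u_2|\ge r}K_2\ge-r\}$ has probability at most $C_Lr^{-L}$ ((22) and (24)).

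(F4) For every $u$, $\log\mathbb Z_n(u)\to^d\Delta\cdot u-\frac12\Gamma[u,u]$, where $\Delta\sim N(0,\Gamma)$ ((28)).

**Theorem 5** *Under [D1]–[D4], Condition [A] holds with $\Sigma=\Gamma$. Hence the results of Sects. 2 and 3 apply to the simultaneous Bayes type estimator for an arbitrary prior on $\Theta$. So do those of Sect. 4, if [D1]–[D4] hold at every $\theta^*$.*

*Proof* We join the two grades by the identity

$$\log\mathbb Z_n(u)=K_1(u_1;\theta_2^\dagger)+K_2(u_2)+\big\{K_1(\hat u_1;\theta_2^*)-K_1(\hat u_1;\theta_2^\dagger)\big\}.\tag{9}$$

By (F1) and Taylor's formula, there are $\delta>0$ and an $L^{\infty-}$-bounded sequence $V_n$ such that, for $i=1,2$ and all admissible arguments,

$$\Big|K_i-\Delta_n^i\cdot u_i+\frac12\Gamma_i[u_i,u_i]\Big|\le V_nn^{-\delta}(1+|u_i|^3),\qquad|K_i|\le V_n(1+|u_i|^3).\tag{10}$$

For $i=1$, the bounds are uniform in $\theta_2$. Let $U\subset\Theta_2$ be a ball centered at $\theta_2^*$. By (F2) and Morrey's inequality on $U$, after adjusting $\delta$ and $V_n$, we also have

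$$\sup_{\theta_2\in U}|\Delta_n^1(\theta_2)-\Delta_n^1(\theta_2^*)|\le V_nn^{-\delta}.\tag{11}$$

Let $R_n$ be the largest positive integer $r$ for which one of the events in (F3) occurs, and let $R_n=0$ if there is none. Summing (F3) over $r$ shows that $R_n$ is $L^{\infty-}$-bounded. If $|u_i|\ge R_n+1$, then $K_i\le1-|u_i|$. For smaller $|u_i|$, use (10). Thus $K_i\le V_n'-|u_i|$ everywhere, with $V_n'$ $L^{\infty-}$-bounded. The term in braces in (9) is at most $2V_n(1+|\hat u_1|^3)$. This proves [A](i).

Put $\Delta_n=(\Delta_n^1(\theta_2^*),\Delta_n^2)$, and choose $\epsilon<\min\{\delta/5,(1-\gamma)/2\}$. For large $n$ and $|u|\le n^\epsilon$, we have $\theta_2^\dagger\in U$. By (10) and (11), the term in braces in (9) is then at most $CV_nn^{-\delta}(1+|\hat u_1|^3)$ in absolute value. The sum of the other two terms differs from $\Delta_n\cdot u-\frac12\Gamma[u,u]$ by at most $CV_nn^{3\epsilon-\delta}$. This proves [A](ii). Finally, [A](iii) follows from [A](ii), (F4) and the Cramér–Wold device. □

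*Remark 6* Let $m_1=m_2=1$, and let $\pi$ be uniform on a closed disc in $\Theta$ whose leftmost point is $\theta^*$. Since $nh^2\to0$, the tangent measure is $(u_1)_+^{1/2}du_1\otimes\delta_0$, and $\lambda=3/4$. By Proposition 1, the mean square of $\sqrt n(\tilde\theta_{1,n}-\theta_1^*)$ tends to $\frac32\Gamma_1^{-1}$, against $\Gamma_1^{-1}$ when the constraint is ignored.

## 6 Existence and nonexistence of good priors

We finally ask whether a given domain carries a prior that works at all its points.

**Proposition 2** (a) *For every $A$ and every nonempty compact $S\subset\Theta$, there is a prior with support $S$ that is doubling at every point of $S$.*

(b) *The uniform prior on a convex domain $G$ with $\overline G\subset\Theta$ is doubling at every point of $\overline G$, for every $A$.*

*Proof* (a) Vol'berg and Konyagin (1988) proved that a compact metric space carries a doubling measure of full support if every ball can be covered by a bounded number of balls of half the radius. The set $S$ with the metric (7) has this property.

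(b) Let $L=2^{\max_j\alpha_j}$. The homothety with center $\theta^*$ and ratio $1/L$ maps $G\cap(\theta^*+a_t\mathbb B)$ into $G\cap(\theta^*+a_{2t}\mathbb B)$. Hence $v(t)\le L^mv(2t)$. □

When there is a single rate, (1) makes the uniform prior doubling, so convexity in (b) can be replaced by a Lipschitz boundary. With two rates this is false, and the dependence of the prior in (a) on $A$ cannot be removed.

**Theorem 6** *In the model of Sect. 5, let $m_1=m_2=1$, and assume [D1]–[D4] at every $\theta^*\in\Theta$. Let $1/2<\gamma_1<\gamma_2<1$. There is a domain $G$ with $C^2$ boundary and $\overline G\subset\Theta$ having the following properties.*

(a) *For every prior $\pi$ with $\pi(\overline G)=1$, there are $\theta^*\in\partial G$ and $\gamma\in[\gamma_1,\gamma_2]$ for which the posterior does not contract at rate $a_n$. If, for some $c,L>0$, $\pi$ gives mass at least $cr^L$ to every disc of radius $r\le1$ centered in $\overline G$, then $\{\tilde u_n\}$ is not tight for this $\theta^*$ and $\gamma$.*

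(b) *For the uniform prior on $G$, there is one $\theta^*\in\partial G$ at which $\{\tilde u_n\}$ fails to be tight for every $\gamma\in[\gamma_1,\gamma_2]$.*

*Proof* Write $Q(x;r,s)=x+[-r,r]\times[-s,s]$, and let $\kappa=1-\gamma$ range over $[\kappa_1,\kappa_2]=[1-\gamma_2,1-\gamma_1]\subset(0,1/2)$. Then $x+a_t\mathbb B=Q(x;r,r^\kappa)$ with $r=t^{-1/2}$. By Theorems 1 and 5, it suffices to find points at which doubling fails.

*Step 1. The domain.* Start with a rectangle with smoothly rounded corners and closure in $\Theta$. Let $\{c_0\}\times I_0$ be a closed segment inside its right side. We replace this segment by a graph $\theta_1=f(\theta_2)$, where $f=\lim_kf_k\ge c_0$.

Fix $\beta\in(\kappa_2,1/2)$ and a smooth $\phi$ with $1_{[-1/2,1/2]}\le\phi\le1_{[-1,1]}$. Put $f_0=c_0$ and $\mathcal I_0=\{I_0\}$. Suppose that $\mathcal I_{k-1}$ is a finite family of disjoint compact intervals, on each of which $f_{k-1}$ is constant. Choose $r=r_k<1$, with $r_k\le r_{k-1}/5$ if $k\ge2$, so small that every interval in $\mathcal I_{k-1}$ is longer than $4r^{\kappa_1}$. Put $w=r^\beta$.

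For each $I\in\mathcal I_{k-1}$, with center $y$, add the bump $4r\phi((\cdot-y)/w)$ to $f_{k-1}$. The result is $f_k$. The children of $I$ are

$$I^0=y+[-w/2,w/2],\qquad I^j=I^0+4^jw\quad(j\ge1,\ 4^jw\le r^{\kappa_1}).$$

They are disjoint subintervals of $I$ on which $f_k$ is constant, and together they form $\mathcal I_k$.

Since $\|f_k-f_{k-1}\|_{C^2}\le Cr_k^{1-2\beta}$, the function $f$ is of class $C^2$. Also $0\le f-f_k\le r_k$. For small $r_1$, the resulting domain $G$ has closure in $\Theta$. Let $\mathcal S\subset\partial G$ be the graph of $f$ over the compact set $\bigcap_k\bigcup_{I\in\mathcal I_k}I$. This set meets every interval of the construction.

*Step 2. One bump.* Fix $I\in\mathcal I_{k-1}$, and let $b$ be the value of $f_{k-1}$ on $I$. Let $x^j\in\mathcal S$ lie over $I^j$. Then $x_1^0\in[b+4r,b+5r]$, and $x_1^j\in[b,b+r]$ for $j\ge1$. On $I\setminus[y-w,y+w]$ we have $f\le b+r$. Hence, for every $\kappa\in[\kappa_1,\kappa_2]$,

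$$\overline G\cap Q(x^0;r,r^\kappa)\subset[b+3r,b+6r]\times[y-w,y+w].\tag{12}$$

*Step 3. Proof of (b).* Let $\theta^*\in\mathcal S$ be obtained by choosing the child $I^0$ at every stage. For $r=r_k$, the area of $G\cap Q(\theta^*;r,r^\kappa)$ is at most $6r^{1+\beta}$ by (12). For large $k$, the set $G\cap Q(\theta^*;9r,9r^\kappa)$ contains $(b-r,b)\times[y-r^\kappa,y+r^\kappa]$, whose area is $2r^{1+\kappa}$. Since $\kappa<\beta$, doubling fails.

*Step 4. Proof of (a).* Suppose that $\pi$ is doubling at every $x\in\mathcal S$ for every $\kappa$. Then the compact space $\mathcal S\times[\kappa_1,\kappa_2]$ is the union over $D\in\mathbb N$ of the sets

$$F_D=\big\{(x,\kappa);\ \pi(\mathrm{int}\,Q(x;9r,9r^\kappa))\le D\,\pi(Q(x;r,r^\kappa))\text{ for all }r\le1/D\big\}.$$

These sets are closed, because the mass of an open box is lower semicontinuous and that of a closed box is upper semicontinuous. By Baire's theorem, there are $D$, an interval $I_*$ of the construction and $\kappa'<\kappa''$ such that $F_D$ contains all $(x,\kappa)$ with $x\in\mathcal S$ over $I_*$ and $\kappa\in[\kappa',\kappa'']$.

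Take $k$ large and $I\in\mathcal I_{k-1}$ inside $I_*$, with the notation of Step 2. Put

$$s_j=4^{j-1}w,\qquad\mathcal J=\{j\ge1;\ r^{\kappa''}\le s_j\le r^{\kappa'}/4\}.$$

Then $\#\mathcal J\to\infty$ as $k\to\infty$. For $j\in\mathcal J$, the child $I^j$ exists, and $s_j=r^\kappa$ for some $\kappa\in[\kappa',\kappa'']$. The boxes

$$Q_j=Q(x^j;r,s_j)\subset[b-r,b+2r]\times\big[y+\tfrac52s_j,\ y+\tfrac{11}2s_j\big]\qquad(j\in\mathcal J)$$

are disjoint and lie in $\mathrm{int}\,Q(x^0;9r,9r^{\kappa'})$. The set $M=\overline G\cap Q(x^0;r,r^{\kappa'})$ has positive mass, by doubling at $x^0$. By (12), it lies in $\mathrm{int}\,Q(x^j;9r,9s_j)$ for each $j\in\mathcal J$. Using the definition of $F_D$ first at the points $x^j$ and then at $x^0$, we obtain

$$\#\mathcal J\cdot\pi(M)\le D\sum_{j\in\mathcal J}\pi(Q_j)\le D\,\pi\big(\mathrm{int}\,Q(x^0;9r,9r^{\kappa'})\big)\le D^2\pi(M).$$

This is impossible for large $k$. □

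*Remark 7* The domain of Theorem 6 satisfies (1) and admits Sobolev's embedding. By Remark 3, the normalized M-estimator over $\overline G$ has bounded moments at every point of $\overline G$ for every $\gamma$. The obstruction therefore lies in the integration against the prior, and it arises because the two grades have different rates.
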